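# Cooperative output regulation for parabolic agents with finitely many unknown varying parameters: optimal accuracy under measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a network of parabolic agents whose anti-collocated outputs must follow a bounded reference but are not measured. Only the collocated boundary values are available, with noise of amplitude $\delta$. The two Robin coefficients and finitely many components of the reaction coefficient are unknown functions of time in a known Gevrey ball of order $1\le\alpha<2$. The spatial profiles of these components are known, end at distinct points and vanish there to finite order. For uniformly observable disturbances, a cooperative regulator with probing is shown to achieve the uniform ultimate error $\sqrt\delta\exp(C\log^{(1+\alpha)/3}(1/\delta))$. A lower bound of the same form holds for every deterministic causal regulator if one agent is a heat equation with an uncertain profile in the half remote from the sensor and the reference is constant. Hence, neither the square root nor the exponent $(1+\alpha)/3$ can be improved in general.

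## 1 Introduction

In many diffusion processes the quantity to be controlled lies at an inaccessible boundary, and the process parameters drift during operation. Deutscher [1] solves the cooperative output regulation problem for networks of such systems. His regulator does not measure the controlled outputs and allows any Gevrey order $1\le\alpha<2$ in time. In return, it needs exact knowledge of the varying parameters. This raises the question of how much of this knowledge can be dropped, and at what price.

Robust and adaptive regulators usually replace model knowledge by a measurement of the tracking error. Such results exist for time-invariant parabolic systems and networks [2,3], for periodic distributed-parameter systems [4], and for finite-dimensional time-varying systems with unknown constant parameters [5,6]. Adaptive backstepping deals with time-invariant unknown coefficients [7], and the adaptive tracking controller of [8] measures the controlled output. Open-loop tracking for known heat equations is studied in [9,10]. In inverse problems, time-dependent coefficients have been recovered from a one-sided Dirichlet-to-Neumann map of the heat equation [11] and from a single measurement of the wave equation [12]. These are uniqueness results for exact open-loop data. For an unmeasured output and unknown time-varying parameters, neither a regulator nor a performance limit seems to be available.

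This paper provides both. Let $\mathcal E(\delta)$ be the smallest uniform ultimate tracking error under noise of amplitude $\delta$. For known parameters, $\mathcal E(\delta)=O(\delta)$. For unknown parameters and small $\delta$, it is shown that
$$
\sqrt\delta\,\exp\Big(c\log^{\frac{1+\alpha}3}\tfrac1\delta\Big)\le\mathcal E(\delta)\le\sqrt\delta\,\exp\Big(C\log^{\frac{1+\alpha}3}\tfrac1\delta\Big).
$$
The upper bound (Theorem 5) holds under the assumptions of Section 2, which allow unstable agents and an arbitrarily large parameter ball. The lower bound (Theorem 6) holds for a heat equation within this class, even against centralized nonlinear regulators.

The square root arises because some parameter changes shift the output and are invisible while the agent rests at its set point. Only probing reveals them, and probing itself causes a tracking error. The second factor arises from the time variation. A Gevrey function known up to $e^{-n}$ behaves like a polynomial of degree $n$ on windows of length $n^{1-\alpha}$, so its uncertainty can grow by $\exp\sqrt{n^{1+\alpha}h}$ within a time $h$. During this time, diffusion attenuates the evidence at the sensor by $e^{-c/h}$. The two effects balance at $1/h\approx n^{(1+\alpha)/3}$.

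Several ideas are taken from earlier work. The reference observer and the regulator for known parameters follow [1], with the kernels of [13,14] and the flat parametrization of [15]. The conflict between probing and regulation is that of dual control [16]. Perturbations that are invisible under the ideal controller also give the square-root regret bound in [17]. The estimator is of set-membership type [18], exponentially growing probes are familiar from inverse heat problems such as [11], and polynomial extrapolation of noisy analytic data is studied in [19].

Section 2 states the problem. Sections 3 and 4 treat the local feedback and the local estimation, which are combined in Section 5. Section 6 gives the example for the lower bound.

*Definitions.* Fix $1\le\alpha<2$. The set $\mathcal G(M)$ consists of the functions with $|f^{(k)}(t)|\le M^{k+1}k!^\alpha$ for all $t\ge0$ and $k\ge0$. Primes denote derivatives in $z$, and $\|\cdot\|_\infty$ is the norm of $C[0,1]$. Positive constants $c,C$ depend only on the known data and may change from line to line. The noise level $\delta$ is always sufficiently small. With $\hat f(\omega)=\int e^{-\mathrm i\omega t}f\,dt$, put
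$$
\|f\|_*=\frac1{2\pi}\int e^{3\sqrt{|\omega|}}|\hat f(\omega)|\,d\omega,\qquad 
\mathcal C^\pm f(z,t)=\sum_{k\ge0}\frac{z^{2k}}{(2k)!}(\pm\partial_t)^kf(t).
$$
The norm $\|\cdot\|_*$ is submultiplicative. The functions $\mathcal C^+f$ and $\mathcal C^-f$ solve the forward and the backward heat equation with Cauchy data $(f,0)$ at $z=0$. For $s\ge0$, the function $e^{\mp st}\mathcal C^\pm[e^{\pm st}f]$ has the Fourier transform $\cosh(z\sqrt{s\pm \mathrm i\omega})\hat f(\omega)$. Therefore, for $0\le z\le1$,
$$
|\mathcal C^\pm[e^{\pm st}f]|+|\partial_z\mathcal C^\pm[e^{\pm st}f]|\le e^{\pm st+2\sqrt s}\|f\|_* .\tag{1}
$$

## 2 Problem formulation

Consider $N$ heterogeneous agents in the normalized form of [1], with the diffusion, input and output constants scaled to one. Omitting the agent index, each agent reads
$$
\begin{aligned}
\dot x(z,t)&=x''(z,t)+a(z,t)x(z,t)+g_1^\top(z,t)v(t),\qquad 0<z<1,\\
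x'(0,t)&=q(t)x(0,t)+g_2^\top(t)v(t),\\
x'(1,t)&=q^\ell(t)x(1,t)+u(t)+g_3^\top(t)v(t),\\
y(t)&=x(0,t)+g_4^\top(t)v(t).
\end{aligned}\tag{2}
$$
Solutions are understood in the weak sense. The output $y$ is not available. The *measurement* $\eta$ satisfies $|\eta(t)-x(1,t)|\le\delta$. The local disturbance and the global reference are generated by $\dot v=S_dv$ and by $\dot w=Sw$, $r=p_r^\top w$. The parameters have the form
$$
q=-\theta_0,\qquad a(z,t)=a_0(z,t)+\sum_{j=1}^m\theta_j(t)b_j(z),\qquad q^\ell=\theta_{m+1},
$$
with *unknown* functions $\theta_j\in\mathcal G(M)$ and a known $M\ge2$. The known functions $a_0,g_1,\dots,g_4$ belong to some $\mathcal G(C)$ uniformly in $z$ and are piecewise continuous in $z$. The following is assumed.

**(A1)** There are points $0=z_0<z_1<\dots<z_{m+1}=1$ with the following property. For $1\le j\le m$, the known profile $b_j\ge0$ is piecewise continuous, vanishes on $(z_j,1]$, and is comparable to $(z_j-z)^{d_j}$, $d_j\ge0$, in a left neighbourhood of $z_j$.

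**(A2)** The known matrices $S$ and $S_d$ are diagonalizable with imaginary spectrum, and $(p_r^\top,S)$ is observable. Every agent can be reached from the reference model in the communication digraph.

**(A3)** There is $T_o\ge1$ such that, for all admissible parameters, every solution of (2) with $u=0$ on an interval $[t-T_o,t]$ satisfies $|v(t)|\le C\sup_{[t-T_o,t]}|x(1,\cdot)|$.

Indicator functions of layers and B-splines satisfy (A1). If $q^\ell$ is known, then the index $m+1$ can be omitted below and $z_m=1$ is allowed. Assumption (A3) takes the place of the disturbance observability condition in [1] and is void without disturbances. It is convenient to write $\langle b_j,f\rangle=\int_0^1b_jf\,dz$ for $1\le j\le m$, as well as $\langle b_0,f\rangle=f(0)$, $\langle b_{m+1},f\rangle=f(1)$ and $d_0=d_{m+1}=-1$.

A *scenario* consists of admissible parameters, noise signals, and initial values with $\|x(0)\|_\infty,|v(0)|,|w(0)|\le M$. A *regulator* is any deterministic causal map from the measurements and the reference to the inputs, such that in each scenario the closed loop is uniquely solvable on every interval $[0,t]$ and the inputs are bounded on $[0,\infty)$. It may depend on $\delta$. The quantity to be determined is
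$$
\mathcal E(\delta)=\inf_{\text{regulators}}\ \limsup_{t\to\infty}\ \sup_{\text{scenarios}}\ \max_{\text{agents}}|y(t)-r(t)| .
$$

Under (A2), Theorem 1 of [1] provides a linear cooperative reference observer with Hurwitz error dynamics. It only exchanges scalar estimates of $r$ between neighbours. Started at zero, it gives each agent an estimate $\hat w$ with
$$
|\hat w(t)-w(t)|\le Ce^{-\nu t}\quad\text{for some }0<\nu\le\tfrac14 .\tag{3}
$$

## 3 Local state feedback regulator

Suppose first that the parameters are known. The *regulator equations* ask for the solution $(x_r,u_r)$ of (2) with $y=r$. This is a Cauchy problem with data at $z=0$. The backstepping transformation
$$
\mathcal Tf(z)=f(z)-\int_0^zk_c(z,\zeta,t)f(\zeta)\,d\zeta
$$
is defined by the *kernel equations*
$$
\begin{gathered}
\partial_tk_c=\partial_z^2k_c-\partial_\zeta^2k_c-a(\zeta,t)k_c,\qquad \partial_\zeta k_c(z,0,t)=q(t)k_c(z,0,t),\\
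k_c(z,z,t)=q(t)-\tfrac12\int_0^za(\zeta,t)\,d\zeta .
\end{gathered}\tag{4}
$$
It maps solutions of $\dot f=f''+af$, $f'(0)=qf(0)$, to solutions of the heat equation with a homogeneous Neumann condition at $z=0$. Let $\mathcal S$ be the inverse of the corresponding transformation with $\partial_t$ replaced by $-\partial_t$. It maps solutions of $-\dot\psi_0=\psi_0''$, $\psi_0'(0)=0$, to solutions of
$$
-\dot\psi=\psi''+a\psi,\qquad\psi'(0)=q\psi(0).\tag{5}
$$

Let the *probing trajectory* $\varpi$ be any solution of $\dot\varpi=\varpi''$, $\varpi'(0)=0$. Then $\varepsilon=\mathcal T(x-x_r)-\varpi$ satisfies
$$
\dot\varepsilon=\varepsilon'',\quad\varepsilon'(0)=0,\quad\varepsilon'(1)+\varepsilon(1)=u-U,\quad y-r=\varepsilon(0)+\varpi(0).\tag{6}
$$
Here the *ideal feedback* is
$$
\begin{aligned}
U&=u_r+\mathcal K(x-x_r)+\varpi'(1)+\varpi(1)\\
&=\mathcal Kx+\mathcal L\operatorname{col}(w,v)+\varpi'(1)+\varpi(1),
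\end{aligned}\tag{7}
$$
with
$$
\mathcal Kf=(k_c(1,1,t)-q^\ell-1)f(1)+\int_0^1(\partial_zk_c+k_c)(1,\zeta,t)f(\zeta)\,d\zeta .
$$
The row vector $\mathcal L(t)$ expresses the linear dependence of $u_r-\mathcal Kx_r$ on $w(t)$ and $v(t)$. The following lemma quantifies how the gains depend on the parameters.

**Lemma 1 (Kernel and regulator equations).** *The functions $x_r$, $u_r$ and the kernels of $\mathcal T^{\pm1}$ and $\mathcal S^{\pm1}$ exist and belong to $\mathcal G(C)$, uniformly in space and over all scenarios. Moreover, $\|(\mathcal Sf)'-f'\|_\infty\le C\|f\|_\infty$, and the gains $\mathcal K(t)\in C[0,1]^*$ and $\mathcal L(t)$ are uniformly bounded. There is $\rho_0>0$ such that any two admissible parameter vectors $\theta,\tilde\theta$ satisfy*
$$
\|\tilde{\mathcal K}(t)-\mathcal K(t)\|+|\tilde{\mathcal L}(t)-\mathcal L(t)|\le C\max_j[\tilde\theta_j-\theta_j]_t,\qquad[f]_t=\sum_{k\ge0}\frac{\rho_0^k|f^{(k)}(t)|}{k!^2}.
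$$

The proof is given in Appendix A.

## 4 Local parameter and state estimation

A *model* is an admissible triple $(\tilde\theta,\tilde x(0),\tilde v(0))$. It is *consistent up to time $t$* if its response $\tilde x$ to the applied input satisfies $|\tilde x(1,\cdot)-\eta|\le\delta$ on $[0,t)$. The true agent is always consistent. Put $D=\tilde x-x$ and $\vartheta_j=\tilde\theta_j-\theta_j$, so that consistency implies $|D(1,\cdot)|\le2\delta$.

If $\psi$ solves (5) with the parameters of the model, then integration by parts gives
$$
\frac d{dt}\int_0^1D\psi\,dz=D(1)\big(\tilde q^\ell\psi(1)-\psi'(1)\big)+\sum_j\vartheta_j\langle b_j,x\psi\rangle+\mathcal F\psi,\tag{8}
$$
where $\mathcal F\psi=(\int_0^1g_1\psi\,dz-g_2\psi(0)+g_3\psi(1))^\top(\tilde v-v)$.

**Lemma 2 (State estimation).** *For $t\ge T_o$,*
$$
\|D(t)\|_\infty+|\tilde v(t)-v(t)|\le C\sup_{[t-T_o,t]}\big(|D(1,\cdot)|+\max_j|\vartheta_j|\,\|x\|_\infty\big).
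$$

*Proof.* Subtract from $D$ the response to the sources $\vartheta_jb_jx$ that starts from zero at $t-T_o$. By the maximum principle, this response obeys the asserted bound. The remainder solves (2) for the model parameters, with $u=0$ and the disturbance state $\tilde v-v$. Thus (A3) bounds $\tilde v-v$.

The heat equation is null controllable in any time by an $L^2$ Neumann control at $z=1$ [20]. Prescribe $\psi_0(t)$, let the backward heat equation evolve freely for half a time unit, and then steer it to $\psi_0(t-1)=0$. This gives
$$
\int_{t-1}^t\big(\|\psi_0\|_\infty+|\psi_0'(1)|\big)\,d\tau\le C\|\psi_0(t)\|_{L^1}.
$$
Integrating (8) with $\psi=\tilde{\mathcal S}\psi_0$ bounds $\|D(t)\|_\infty$ by duality. ∎

To estimate the parameters, take $\psi=\tilde{\mathcal S}\mathcal C^-\varphi$, where $\varphi$ has compact support in the interval of consistency and $\|\varphi\|_*<\infty$. Collect the contributions of the reference and of the disturbance in
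$$
\vartheta_*=\sum_{k\ge0}\frac{\partial_t^k}{(2k)!}\Big(\sum_j\vartheta_j\langle b_j,x_r\tilde{\mathcal S}z^{2k}\rangle+\mathcal F\tilde{\mathcal S}z^{2k}\Big).
$$
By Lemma 1, the bracket lies in $\mathcal G(C)$ uniformly in $k$. Since $(k+i)!\le2^{k+i}k!\,i!$ and $\alpha<2$, there is a constant $B\ge1$ with $\vartheta_*,\vartheta_j\in\mathcal G(B)$. Integrating (8) over time yields
$$
\Big|\int\vartheta_*\varphi\,dt+\sum_j\int\vartheta_j\langle b_j,(x-x_r)\psi\rangle\,dt\Big|\le C\delta\int\big(|\psi(1)|+|\psi'(1)|\big)\,dt .\tag{9}
$$

Introduce the scales
$$
n=\lceil\log(1/\delta)\rceil,\qquad\Delta=\frac{n^{1-\alpha}}{eB^2},\qquad h=n^{-(1+\alpha)/3}.
$$
They satisfy $n\sqrt{h/\Delta}\le C/h$. Because $\alpha<2$, also $h/\Delta\to0$ and $1/h=o(n)$ as $\delta\to0$.

Divide time into *slots* $[t_l,t_{l+1})$ with $t_l=6lh$. Assign to them cyclically the types $*,0,\dots,m+1$. Slots of type $*$ are *silent* and serve to estimate $\vartheta_*$. A *probing* slot of type $j$ serves to estimate $\vartheta_j$. Although each function is examined only during a fraction of the time, little is lost.

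**Lemma 3 (Extrapolation).** *Let $f\in\mathcal G(B)$ and $J=[t_l-\Delta,t_l]\subset[0,\infty)$.*

*(a) For $t\in[t_l,t_{l+1}]$ one has $[f]_t\le e^{C/h}(\sup_J|f|+\delta)$.*

*(b) For each slot type there are a point $t^*$ in the middle third of such a slot contained in $J$, a function $p_1$ vanishing outside $[-h,h]$, and a Gaussian $W>0$ with the following properties. With $F=p_1(0)$,*
$$
\begin{gathered}
|f(t^*+t)-p_1(t)|\le\delta\quad(|t|\le h),\qquad |p_1|\le e^{C/h}|F|,\\
\sup_J|f|\le e^{C/h}(|F|+\delta),\qquad \sup W\le\|W\|_*\le e^{C/h},
\end{gathered}
$$
*and, for some $\gamma\le C/h^2$ and all real $t,\tau$,*
$$
|p_1(t+\tau)W(t)-F|\le C|F|\,\gamma\,(|t|+|\tau|)\,e^{\gamma|\tau|}.\tag{10}
$$

The proof is given in Appendix A.

The probing signals and test functions need cutoffs of small norm. Following [21, Sec. 1.3], convolve the uniform densities on $[-s_k,s_k]$, $k\ge1$, where $s_k=16e/(k+k_0)^2$ and $k_0=\lceil64e/h\rceil$. The result is supported in $[-h/4,h/4]$. Its Fourier transform is bounded by $e^{k_0+1-4\sqrt{|\omega|}}$, because each factor with $k+k_0\le4\sqrt{|\omega|}$ has modulus at most $1/e$. Convolution with indicator functions gives two cutoffs with values in $[0,1]$ and $\|\cdot\|_*\le e^{C/h}$:

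- $\chi_h$ is supported in $[-h,h]$ and equals one on $[-h/2,h/2]$;
- $\bar\chi_h$ is supported in $[0,6h]$ and equals one on $[h,5h]$.

For constants $K,\Gamma>1$, associate with a probing slot $[t_l,t_{l+1})$ of type $j$ the function
$$
\Pi_l(z,t)=e^{\kappa_j^2(t-t_l)}\cosh(\kappa_jz),\qquad\kappa_j=K\Gamma^j/h .
$$
The slot is said to be *excited with amplitude $A_l>0$* if
$$
|\mathcal T(x-x_r)-A_l\Pi_l|\le\sqrt h\,A_l\Pi_l\quad\text{on }[0,1]\times[t_l+h,t_l+5h].\tag{11}
$$

**Theorem 4 (Parameter estimation).** *There are constants $K,\Gamma,C_2$ with the following property. Let $J=[t_l-\Delta,t_l]\subset[0,\infty)$ and $A\ge\sqrt\delta$. Suppose that all probing slots in $J$ are excited with amplitudes at least $A$. Suppose also that either $A\ge1/\delta$, or $|x-x_r|\le e^{-C_2/h}A$ in all silent slots in $J$. Then every model consistent up to $t_l$ satisfies*
$$
\sup_J|\vartheta_j|+\sup_{t\in[t_l,t_{l+1}]}[\vartheta_j]_t\le e^{C/h}\sqrt\delta,\qquad j=0,\dots,m+1 .
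$$

The proof is given in Appendix A.

## 5 Cooperative output feedback regulator

Let $T_0$ be the first grid point with $T_0\ge T_o+1$. Each agent runs the reference observer and proceeds in two phases.

*Start-up, $t<T_0$.* Apply $u=0$ in silent slots and $u=A_l\Pi_l'(1,t)$ in probing slots. The numbers $A_l\ge1/\delta$ are fixed successively in advance, so that $A_l\ge\|\mathcal T(x-x_r)(t_l)\|_\infty$ in all scenarios.

*Regulation, $t\ge T_0$.* Let $A(t)=A_\infty+A_0e^{-\nu t}$. Put $\varpi=0$ in silent slots. In a probing slot of type $j$, put
$$
\varpi=A(t_l)\,\mathcal C^+\big[\bar\chi_h(\cdot-t_l)e^{\kappa_j^2(\cdot-t_l)}\big].
$$
At time $t_l$, select by any fixed rule a model that is consistent up to $t_l$. On $[t_l,t_{l+1})$, continue its simulation under the feedback
$$
u=\tilde{\mathcal K}\tilde x+\tilde{\mathcal L}\operatorname{col}(\hat w,\tilde v)+\varpi'(1)+\varpi(1),\tag{12}
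$$
and apply the same input to the agent. By (6), the simulation is equivalent to a heat equation with bounded Robin data. Hence the closed loop is well posed.

**Theorem 5 (Cooperative output regulation).** *Assume (A1)–(A3) and $1\le\alpha<2$. For small $\delta$, the numbers $A_0$ and $A_\infty$ can be chosen so that all closed-loop signals are bounded and each agent satisfies*
$$
\limsup_{t\to\infty}\sup_{\rm scenarios}\big(|y-r|+\|x-x_r\|_\infty+|u-u_r|\big)\le\sqrt\delta\exp\Big(C\log^{\frac{1+\alpha}3}\tfrac1\delta\Big).
$$

*Proof.* Consider first a probing slot of the start-up phase. Write $\kappa=\kappa_j$ and $\varepsilon=\mathcal T(x-x_r)-A_l\Pi_l$. Then $\|\varepsilon(t_l)\|_\infty\le2A_l\cosh\kappa$. As long as $\|\varepsilon\|_\infty\le4A_l\Pi_l(1,t)$, equations (6) and (7) give $|\varepsilon'(1)|\le C'A_l\Pi_l(1,t)$. The maximum principle then yields
$$
|\varepsilon|\le A_l\big(2\cosh\kappa+2C'\kappa^{-1}\Pi_l\big)\le3A_l\Pi_l(1,t).
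$$
By continuity, this holds in the whole slot. For $t\ge t_l+h$ one has $\cosh\kappa\le e^{\kappa-\kappa^2h}\Pi_l$, and (11) follows.

In the regulation phase, $\varpi=A(t_l)\Pi_l$ on $[t_l+h,t_l+5h]$ in each probing slot. By (1), $|\varpi|+|\varpi'|\le e^{C/h}A(t)$ at all times. Put $\lambda=e^{-(C_2+1)/h}$ and let $A_\infty\ge\sqrt\delta$. Take $A_0$ so large that $A(T_0+1)\ge1/\delta$ and, in all scenarios,
$$
\sup_{[0,T_0]}\|x\|_\infty\le A(T_0),\qquad\|\varepsilon(T_0)\|_\infty\le\tfrac14\lambda A(T_0),
$$
where now $\varepsilon=\mathcal T(x-x_r)-\varpi$.

Suppose that $\|\varepsilon(t)\|_\infty\le\lambda A(t)$ on $[T_0,T]$. Then $\|x(t)\|_\infty\le C+e^{C/h}A(t)$ for $t\le T$, and all completed probing slots are excited. Theorem 4 therefore applies to every window $[t_l-\Delta,t_l]\subset[0,T]$. Its first alternative holds if the window meets the start-up phase. Otherwise its second alternative holds with $A=A(t_l)$.

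The model selected at $t_l$ is also consistent up to all earlier times. Its parameter error is thus at most $e^{C/h}\sqrt\delta$ on $[t_l-T_o,t_{l+1}]$. Lemma 2 bounds its state error at $t_l$, and the maximum principle extends this bound over the slot. Comparing (12) with (7) by means of Lemma 1, Theorem 4 and (3) gives
$$
|u-U|\le e^{C_3/h}\sqrt\delta\,(1+A(t))+C_3e^{-\nu t}\quad\text{on }[T_0,T],\tag{13}
$$
where $C_3$ does not depend on $A_0$, $A_\infty$ or $T$.

Choose $A_\infty=10\lambda^{-1}e^{C_3/h}\sqrt\delta$ and $A_0\ge10C_3/\lambda$. Since $1/h=o(n)$, one has $A_\infty\le1$. Hence (13) implies $|u-U|\le\lambda A(t)/5$. The function $\frac12\lambda A(t)\cos(z/2)$ is a supersolution of the heat equation because $\nu\le1/4$. Its Robin data at $z=1$ exceed $0.3\,\lambda A(t)$, and it dominates $|\varepsilon|$ at $T_0$. Consequently, $\|\varepsilon\|_\infty\le\lambda A(t)/2$ on $[T_0,T]$.

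By continuity, this estimate holds for all $t\ge T_0$. In view of (6) and (7), the three errors in the theorem are at most $e^{C/h}A(t)$. Letting $t\to\infty$ completes the proof. ∎

If the parameters are known, then one can take $\varpi=0$. The right-hand side of (13) becomes $C(\delta+e^{-\nu t})$, which gives $\mathcal E(\delta)=O(\delta)$.

## 6 Example

Consider an undisturbed agent with $a_0=0$ and $m\ge1$. Among its admissible parameters are those of the stable heat equation
$$
\dot x=x'',\qquad x'(0)=0,\qquad x'(1)=-x(1)+u .\tag{14}
$$
For $r\equiv1$, its set point is $x\equiv1$, $u\equiv1$. A small variation $\theta_1(t)$ can be accompanied by a variation of $q(t)$ such that this trajectory remains unchanged on $[z_1,1]$, whereas the output moves. The sensor then responds only to the interaction of the perturbation with the tracking error. If $z_1<1/2$, this response is small even for very large high-frequency inputs.

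**Theorem 6 (Lower bound).** *Let $1\le\alpha<2$. Suppose that $r\equiv1$ is an admissible reference and that one agent satisfies (A1) with $a_0=0$, $m\ge1$ and $z_1<1/2$. Then, for small $\delta$,*
$$
\mathcal E(\delta)\ge\sqrt\delta\exp\Big(c\log^{\frac{1+\alpha}3}\tfrac1\delta\Big).
$$

The proof is given in Appendix A. It only varies $\theta_0$ and $\theta_1$. The bound therefore persists if the regulator knows all other parameters and all initial values. For such networks, the estimate of Theorem 5 is optimal up to the value of $C$.

## 7 Concluding remarks

Under (A1)–(A3), regulation of the unmeasured outputs to any prescribed accuracy remains possible without knowing the parameter trajectories, over the whole Gevrey range of [1], provided that the noise is small enough. The linear dependence on the noise is lost in general, and no regulator can restore it.

The regulator of Section 5 is meant to establish the attainable accuracy. Its start-up signals are large, and no efficient algorithm for selecting a consistent model is claimed. It remains open whether the square root can be improved for $z_1\ge1/2$, and whether regulation is possible when the spatial dependence of $a$ is completely unknown.

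## Appendix A. Proofs of lemmas and theorems

### Proof of Lemma 1

The argument is the successive approximation of [13,14], carried out at a fixed time $t$. For $1\le\beta\le2$, the seminorms $\|f\|_{\beta,\rho}=\sum_k\rho^k|f^{(k)}(t)|/k!^\beta$ are submultiplicative. Reduce the radius from $\rho$ to $\rho/2$ in $i$ equal steps. In each step, $\partial_t$ has norm at most $C_0i^\beta/\rho$ with an absolute constant $C_0$. If the data have seminorms at most $R$, then $i$ factors of the form $\pm\partial_t\pm a$ contribute at most $(C_0i^\beta/\rho+R)^i$.

The regulator equations read
$$
x_r(z)=(1+qz)(r-g_4^\top v)+zg_2^\top v+\int_0^z(z-\zeta)\big[(\partial_t-a)x_r-g_1^\top v\big]d\zeta ,
$$
and $i$ iterations of the integral gain the factor $1/(2i)!$.

For the kernel, put $H(\xi,\sigma)=k_c(\xi+\sigma,\xi-\sigma,t)$, $H_0(\xi)=q-\frac12\int_0^\xi a\,d\zeta$ and $\mathcal D=\partial_t+a(\xi-\sigma,t)$. Then (4) becomes
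$$
H=H_0(\xi)+H_0(\sigma)-q+\int_\sigma^\xi\!\!\int_0^\sigma\mathcal DH\,ds\,d\tau+2\int_0^\sigma\!\!\int_0^\tau\mathcal DH\,ds\,d\tau-2q\int_0^\sigma H(s,s)\,ds,
$$
where $\mathcal DH$ is evaluated at $(\tau,s)$. By induction, the integrations in a term with $i$ double and $k$ single integrals contribute at most $2^{i+k}\xi^i\sigma^{i+k}/(i!(i+k)!)$. There are at most $2^{i+k}$ orderings of these integrals. Both series are therefore majorized, up to a factor depending on $R$, by
$$
\sum_{i\ge0}\frac{4^i(C_0i^\beta/\rho+R)^i}{i!^2}.
$$
This sum is finite for every $R$ if $\beta<2$. It is also finite for every $R$ if $\beta=2$ and $\rho=\rho_0$ is large.

Differentiating the integral equations gives the same bounds for $x_r'$ and $\partial_zk_c$, after a further reduction of the radius. The inverse kernels follow from their Neumann series. The choice $\beta=\alpha$ with a small $\rho$ proves all uniform bounds. The mapping properties follow by integration by parts if $a$ is smooth in $z$, and otherwise by mollification and dominated convergence.

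Finally, take $\beta=2$ and $\rho=\rho_0$. Admissible data form a bounded set for this seminorm, because $\alpha<2$. The gains are holomorphic functions of the data and are bounded on bounded sets. By Cauchy's estimate they are Lipschitz on bounded sets. ∎

### Proof of Lemma 3

Two facts from [22] are used. By Bernstein's lemma, a polynomial of degree at most $n$ satisfies $|p(t)|\le e^{Cn\sqrt{d/\Delta}}\sup_J|p|$ at complex distance $d\le\Delta$ from $J$. By the two-constants theorem, a holomorphic function bounded by $M_1$ in a domain, and by $M_0\le M_1$ on a boundary part of harmonic measure $\mu$ at $t$, is bounded by $M_0^\mu M_1^{1-\mu}$ at $t$.

Let $p$ be the Taylor polynomial of $f$ at $t_l$ of degree $n-1$. For $|t-t_l|\le\Delta$ and $k\le n$, the choice of $\Delta$ gives
$$
|(f-p)^{(k)}(t)|\le B^{n+1}n!^\alpha\frac{\Delta^{n-k}}{(n-k)!}\le\delta\,(n/\Delta)^k .
$$
Within any fixed multiple of $h$ from $J$, Bernstein's lemma gives $|p|\le e^{C/h}\sup_J|p|$.

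(a) Cauchy's estimate on discs of radius $h$ yields $[p]_t\le e^{C/h}\sup_J|p|$. The terms of $[f-p]_t$ with $k\le n$ sum to at most $\delta e^{2\sqrt{\rho_0n/\Delta}}\le\delta e^{C/h}$. The remaining terms sum to at most $\sum_{k>n}B(B\rho_0)^kk!^{\alpha-2}\le\delta$.

(b) The case $p=0$ is trivial. Let $I$ be the union of the middle sixths of the slots of the given type in $J$. A maximum point of $|p|$ on $J$ lies within $Ch$ of a component of $I$. Apply the two-constants theorem in a disc of radius comparable to $h$ around this point, slit along that component. The slit has harmonic measure at least $c$, so that
$$
\sup_J|p|\le(\sup_I|p|)^c\,(e^{C/h}\sup_J|p|)^{1-c}.
$$
Hence, for some $C_0\ge1$, one has $|p|\le e^{C_0/h}\sup_I|p|$ within distance $h$ of $J$.

Let $t^*$ maximize $|p(t)|\exp(-4C_0\operatorname{dist}(t,I)^2/h^3)$ on $J$, and let $t^*+t_e$ be a nearest point of $I$. Then $|t_e|\le h/2$, and $F=p(t^*)$ satisfies $|F|\ge\sup_I|p|$. Define
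$$
p_1(t)=p(t^*+t)\ \text{ for }|t|\le h,\qquad W(t)=\exp\big(4C_0(2t_et-t^2)/h^3\big).
$$
Since $|\hat W(\omega)|\le e^{C_0/h-\omega^2h^3/(16C_0)}$, one has $\|W\|_*\le e^{C/h}$. Only (10) remains to be shown.

Maximality gives $|p(t^*+t)W(t)|\le|F|$ for real $|t|\le h$. On the complex disc $|t|\le h$, this product is at most $e^{C/h}|F|$. In either half-disc, the arc has harmonic measure $O(h)$ at points with $|t|\le h^2$. At these points $|W^{\pm1}|\le C$, and hence $|p(t^*+t)|\le C|F|$. Cauchy's estimate now gives (10), with $\gamma=12C_0/h^2$, when $|t|+|\tau|\le h^2/2$.

The function $\log W$ is concave and its slope has modulus at most $\gamma$ on $[-h,h]$. Thus $|p_1(t+\tau)W(t)|\le|F|e^{\gamma|\tau|}$ for all $t,\tau$. This gives (10) in the remaining case. ∎

### Proof of Theorem 4

Put $\Theta_j=\sup_J|\vartheta_j|$, $\Theta=\max_{0\le j\le m+1}\Theta_j$ and $\Theta_*=\sup_J|\vartheta_*|$. In Steps 1 and 2, fix $j$ and write $\kappa=\kappa_j$. The constants in these steps do not depend on $K$ or $\Gamma$, and $K$ is taken large.

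*Step 1: the test function.* Apply Lemma 3(b) to $\vartheta_j$ and the type $j$, and move the time origin to $t^*$. Let $Z_0$ be the probability density proportional to $\chi_{h/4}(t)\,(\sin(\kappa^2t)/(\kappa^2t))^4$, and put $Z=WZ_0$. The Fourier transform of the fourth power is supported in $|\omega|\le4\kappa^2$. Therefore,
$$
\int|t|Z_0\,dt\le C\kappa^{-2},\qquad\|Z\|_{L^1}\le e^{C/h},\qquad\|Z\|_*\le e^{C\kappa}.
$$

For $d\ge0$, the function $e^{-d\sqrt s}$ is the Laplace transform of a probability measure. Hence, for $0\le z\le z_j$, there is a positive measure $\Lambda_z$ on $(-\infty,0]$ with
$$
\int e^{\sigma\tau}\Lambda_z(d\tau)=2\cosh\big(z\sqrt{\kappa^2+\sigma}\big)e^{-z_j\sqrt{\kappa^2+\sigma}},\qquad\operatorname{Re}\sigma>-\kappa^2 .
$$
Denote its mass by $m_z$. The choices $\sigma=0$ and $\sigma=-3\kappa^2/4$ give
$$
m_z\ge e^{-\kappa(z_j-z)},\qquad\int e^{3\kappa^2|\tau|/4}\Lambda_z(d\tau)\le2e^{-\kappa(z_j-z)/2}.\tag{15}
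$$

Set $\Omega_z=Z*\Lambda_z\ge0$, $\varphi=e^{-\kappa^2t}\chi_h\Omega_0$ and $\psi=\tilde{\mathcal S}\mathcal C^-\varphi$. Then $\psi$ vanishes for $|t|\ge h$, and (1) gives
$$
|\psi|+|\psi'|\le e^{C\kappa-\kappa^2t}\quad\text{for }0\le z\le1.\tag{16}
$$
Comparing Fourier transforms shows that $e^{\kappa^2t}\mathcal C^-[e^{-\kappa^2t}\Omega_0]=\Omega_z$ for $z\le z_j$.

The part $R=(1-\chi_h)\Omega_0$ removed by the cutoff only involves the mass of $\Lambda_0$ in $|\tau|\ge h/4$. So $\|R\|_{L^1}\le e^{C/h-3\kappa^2h/16}$ by (15), while $\|R\|_*\le e^{C\kappa}$. By the Cauchy–Schwarz inequality and $\kappa h\ge K$,
$$
e^\kappa\int e^{\sqrt{|\omega|}}|\hat R|\,d\omega\le Ce^\kappa\big(\|R\|_*\|R\|_{L^1}\big)^{1/2}\le e^{-\kappa}.
$$
Since the kernel of $\tilde{\mathcal S}$ is bounded, it follows that
$$
e^{\kappa^2t}\psi(z,t)=\Omega_z(t)+O\Big(\int_0^z\Omega_\zeta(t)\,d\zeta+e^{-\kappa}\Big),\qquad z\le z_j.\tag{17}
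$$

*Step 2: one parameter.* By (11) and the boundedness of the kernel of $\mathcal T^{-1}$,
$$
x-x_r=A'e^{\kappa^2t}\cosh(\kappa z)\big(1+O(\sqrt h)\big)\quad(|t|\le h),\qquad A'\ge Ae^{\kappa^2h}.
$$
Integrate (10) against $Z_0(t)\,dt\,\Lambda_z(d\tau)$. With (15) and $\gamma/\kappa^2\le C/K^2$, this gives
$$
\int p_1\Omega_z\,dt=F\big(m_z+O(K^{-2})\big),\qquad\int|p_1|\Omega_z\,dt\le C|F|e^{-\kappa(z_j-z)/2}.
$$
Together with (17) and $|p_1|\le e^{C/h}|F|$, one obtains for $z\le z_j$
$$
\frac1{A'}\int p_1(x-x_r)\psi\,dt=F\cosh(\kappa z)\big(m_z+O(K^{-2}+\sqrt h)\big).
$$
By (A1), both $\langle b_j,e^{-\kappa(z_j-z)}\rangle$ and $\langle b_j,e^{-2\kappa(z_j-z)}\rangle$ are comparable to $\kappa^{-d_j-1}$. Thus, for large $K$ and small $h$,
$$
\frac1{A'}\Big|\int p_1\langle b_j,(x-x_r)\psi\rangle\,dt\Big|\ge c|F|\kappa^{-d_j-1}e^{\kappa z_j}.
$$

Now divide (9) by $A'$. The other contributions are bounded as follows.

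- Replacing $\vartheta_j$ by $p_1$ costs at most $e^{C\kappa}\delta$.
- A term with $i>j$ is at most $e^{C\kappa}\Theta_i$, by (16).
- A term with $i<j$ is at most $e^{\kappa z_{j-1}+C/h}\Theta_i$, by (17).
- The term with $\vartheta_*$ and the right-hand side are at most $e^{C\kappa}(\Theta_*+\delta)/A$, by (16).

Recall that $\Theta_j\le e^{C/h}(|F|+\delta)$. With $c_1=\frac12\min_i(z_i-z_{i-1})$ and $K$ large, this proves
$$
\Theta_j\le e^{C_1\kappa_j}\Big(\sum_{i>j}\Theta_i+\delta+\frac{\delta+\Theta_*}A\Big)+e^{-c_1\kappa_j}\sum_{i<j}\Theta_i .\tag{18}
$$

*Step 3: all parameters.* Fix this $K$, and set $\Gamma=2+2C_1/c_1$. Rewrite (18) for the weighted quantities $e^{c_1\kappa_j/2}\Theta_j$. Every coefficient coupling $j$ to some $i\ne j$ is then at most $e^{-c_1\kappa_j/2}$, which tends to zero. These terms can be absorbed, so that
$$
\Theta\le e^{C/h}\big(\delta+(\delta+\Theta_*)/A\big).\tag{19}
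$$
If $A\ge1/\delta$, then $\Theta_*\le B$ gives $\Theta\le e^{C/h}\delta$.

Otherwise, apply Lemma 3(b) to $\vartheta_*$ and the silent slots. Use $\varphi=Z$ in (9), with $Z$ built as in Step 1 for $\kappa=\kappa_0$. By (10) with $\tau=0$, one has $|\int p_1Z\,dt|\ge|F|/2$. By (1), $|\psi|+|\psi'|\le e^{C/h}$. Hence
$$
\Theta_*\le e^{C/h}\big(\delta+e^{-C_2/h}A\Theta\big).
$$
Insert this in (19) and choose $C_2$ so large that the term with $\Theta$ is absorbed. The result is $\Theta\le e^{C/h}(\delta+\delta/A)\le e^{C/h}\sqrt\delta$. Lemma 3(a) completes the proof. ∎

### Proof of Theorem 6

In this proof, let
$$
n=c_0\log(1/\delta),\qquad\Delta=n^{1-\alpha},\qquad h=n^{-(1+\alpha)/3},
$$
so that $h^{-3}=n^2/\Delta$. Put $c_1=(1-2z_1)/12$ and $E=\sqrt\delta\,e^{c_1/(4h)}$. Then $E\le\delta^{1/3}$. The constants $C$ below do not depend on $c_0$. Fix $c_0$ so small that $\delta^{1/3}e^{Cn}\le e^{-n}$ for each of the finitely many constants that occur.

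Suppose that a regulator has a uniform ultimate error below $E$. Keep the scenario of all other agents fixed. Run the regulator on (14) with $r\equiv1$, zero initial values and no noise. Shift time so that the run starts at $-T$, and extend $x$ and $u$ by zero to earlier times. The function $e_y=y-1$ is bounded independently of $T$. For large $T$, the tracking error is at most $E$ on $t\ge-T/2$ in every scenario. The number $T$ is chosen last.

*Step 1: the reaction parameter.* For $0<A\le\delta^{1/3}$, define the entire function $\theta=A\Phi\Xi$ by
$$
\Phi(t)=\cosh\sqrt{t/h^3},\qquad\Xi(t)=\sqrt{n/\pi}\int_{-4}^4e^{-n(t/\Delta-\sigma)^2}d\sigma .
$$
Write $t/\Delta=\tau_1+\mathrm i\tau_2$. Then $|\Phi|\le e^{n\sqrt{|t|/\Delta}}$ and $|\Xi|\le e^{n\tau_2^2-n(|\tau_1|-4)_+^2}$. For $|\tau_1|\le4$, also $|1-\Xi|\le e^{n\tau_2^2-n(4-|\tau_1|)^2}$. Consequently,
$$
|\theta|\le Ae^{Cn-(\operatorname{Re}t)^2}\ \ (|\operatorname{Im}t|\le\Delta),\qquad|\theta-A\Phi|\le Ae^{-2n}\ \ (|t|\le2\Delta).\tag{20}
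$$
On a disc of radius $h$ around a real $t\le0$, the real part of the square root is at most $\sqrt h$, so $|\Phi|\le e^{1/h}$. Since $nh^2/\Delta^2\le1/h$, Cauchy's estimate gives
$$
|\theta^{(k)}(t)|\le CAk!\,h^{-k}e^{2/h-|t|},\qquad t\le0.\tag{21}
$$

*Step 2: the Robin parameter.* Define $X=1$ for $z\ge z_1$ and
$$
X(z,t)=1+\int_z^{z_1}(\zeta-z)\big(\partial_t-\theta(t)b_1(\zeta)\big)X(\zeta,t)\,d\zeta\quad\text{for }z\le z_1 .
$$
Suppose that $s_0=\sup|\theta|\le1$ on the disc of radius $\Delta/2$ around $t$. Cauchy's estimate on nested discs bounds the successive approximations of $X$ and $X'$ at $t$ by
$$
1+\sum_{i\ge1}\frac{(2i/\Delta+C)^i}{(2i-1)!}\le e^{C/\Delta}.
$$
The solution depends holomorphically on a scalar factor in front of $\theta$. For $s_0\le1/2$, its part linear in $\theta$ is therefore $O(e^{C/\Delta}s_0)$, and the higher-order part is $O(e^{C/\Delta}s_0^2)$.

Put $\mu_k=\int_0^1b_1z^kdz$ and $\tilde q=X'(0,\cdot)/X(0,\cdot)$. Computing the linear parts and using (20) gives, for $|\operatorname{Im}t|\le\Delta/2$,
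$$
\begin{aligned}
1-X(0,t)&=\sum_k\frac{\mu_{2k+1}\theta^{(k)}(t)}{(2k+1)!}+O\big(Ae^{-n-(\operatorname{Re}t)^2}\big),\\
\tilde q(t)&=\sum_k\frac{\mu_{2k}\theta^{(k)}(t)}{(2k)!}+O\big(Ae^{-n-(\operatorname{Re}t)^2}\big).
\end{aligned}\tag{22}
$$
On this strip, $\theta$ and $\tilde q$ are bounded by $e^{-n-(\operatorname{Re}t)^2/2}$. Cauchy's estimate and $n^k\le e^nk!$ show that both belong to $\mathcal G(2)$ after any time shift. A contour shift gives $\|\theta\|_*+\|\tilde q\|_*\le e^{-n+C/\Delta}$, which tends to zero.

The *perturbed agent* is (14) with $\theta_1=\theta$ and $q=\tilde q$. It is admissible, and $X$ solves it for the input $1$.

*Step 3: the time and the amplitude.* Define
$$
Q=|\tilde q|+\sum_k\frac{\mu_{2k}|\theta^{(k)}|}{(2k)!},\qquad P=A\sum_k\frac{\mu_{2k}\Phi^{(k)}}{(2k)!}.
$$
The Taylor coefficients of $\Phi$ are positive, and those of $\dot\Phi$ are at most $h^{-3}$ times those of $\Phi$. Hence $P\ge\mu_0A\Phi$ and $0\le\dot P\le h^{-3}P$ for $t\ge0$. By (20)–(22),
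$$
Q\le CAe^{3/h-|t|}\ \ (t\le0),\qquad Q\le CP\ \ (0\le t\le\Delta),\qquad\int_{\mathbb R}Q\,dt\le Ae^{Cn},\tag{23}
$$
and $P(0)\le CAe^{3/h}$.

Let $\gamma=1/(36h^2)$, and let $t^*$ maximize $P(t)e^{-\gamma t}$ on $[0,36h]\subset[0,\Delta]$. This point can be chosen independently of $A$. Since $\Phi(36h)=\cosh(6/h)$, the value $P^*=P(t^*)$ satisfies
$$
P^*\ge cAe^{5/h},\qquad P(\tau)\le P^*e^{-\gamma(t^*-\tau)}\quad(0\le\tau\le t^*).\tag{24}
$$
In particular, $t^*\ge h^3$, and $P\ge P^*/e$ on $[t^*-h^3,t^*]$.

On $[0,\Delta]$ one has $\Phi^{(k)}\le k!\,\Delta^{-k}e^{2n}$. As $n\Delta\to\infty$, the terms of $P$ with $k>n$ sum to $o(A)$. Moreover, $\mu_{2k+1}/\mu_{2k}\ge\mu_1/\mu_0$ by log-convexity of the moments. Thus (20), (22) and (24) imply
$$
1-X(0,t)\ge c_2P^*/n\quad\text{on }[t^*-h^3,t^*].\tag{25}
$$
Choose $A$ so that $c_2P^*/n=3E$. By (24), $A\le E\le\delta^{1/3}$, as required.

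*Step 4: the response to the actual input.* Let $\tilde x$ be the response of the perturbed agent to the input $u$ of the nominal run, with $\tilde x=0$ for $t\le-T$. Put $\xi=x-1$ and $Y=\tilde x-X-\xi$. Then
$$
Y(1,\cdot)=\tilde x(1,\cdot)-x(1,\cdot),\qquad\tilde y-1=X(0,\cdot)-1+e_y+Y(0,\cdot).\tag{26}
$$
Let $G$ be the Green operator of (14) on the whole time axis. Let $\mathcal B$ denote multiplication by $\theta b_1-\tilde qb_0$, where $b_0$ is the unit mass at $z=0$. Then $Y=G\mathcal B(\xi+Y)$. Since (14) is exponentially stable and $\mathcal B$ is small, $Y=\sum_{i\ge1}(G\mathcal B)^i\xi$.

Use the two-sided Laplace transform on $\operatorname{Re}s\ge0$, with $\kappa=\sqrt s$. For $z\le\zeta$, the symmetric kernel of $G$ becomes
$$
\frac{\cosh(\kappa z)\,[\cosh\kappa(1-\zeta)+\kappa^{-1}\sinh\kappa(1-\zeta)]}{\kappa\sinh\kappa+\cosh\kappa},
$$
and its modulus is at most $Ce^{-|z-\zeta|\operatorname{Re}\kappa}$.

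The function $\xi$ need not be small, so it is expressed through $e_y$. For $f=\theta e^{-st}$, apply Green's formula on $[0,z]\times\mathbb R$ to $\xi$ and $\sum_k(z-\zeta)^{2k+1}(-\partial_t)^kf/(2k+1)!$. This gives
$$
\int\xi(z,t)\theta(t)e^{-st}dt=\int e_y(\tau)e^{-s\tau}\big[\cosh\big(z\sqrt{s-\partial_\tau}\big)\theta\big](\tau)\,d\tau .
$$
The $k$-th Taylor coefficient of $\lambda\mapsto\cosh(z\sqrt{s+\lambda})$ has modulus at most $e^{z\operatorname{Re}\kappa}z^{2k}/(2k)!$. This follows by iterating the variation of constants formula, since $|\sinh(\kappa z)/\kappa|\le ze^{z\operatorname{Re}\kappa}$.

Let $\varrho(z)=z_1-|z-z_1|$. It is 1-Lipschitz and equals $z$ on $[0,z_1]$. The last three facts show that the transform of $G\mathcal B\xi$ has the form $\int e_y(\tau)R_\tau(z,s)\,d\tau$, with $R_\tau$ holomorphic in $s$ and
$$
|R_\tau(z,s)|\le CQ(\tau)\,e^{-\tau\operatorname{Re}s+\varrho(z)\operatorname{Re}\kappa}.\tag{27}
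$$
Multiplication by $\theta$ or $\tilde q$ acts as a convolution along vertical lines, and $|\sqrt s-\sqrt{s-\mathrm i\omega}|\le\sqrt{|\omega|}$. Hence $G\mathcal B$ multiplies a bound of the form (27) by at most $C(\|\theta\|_*+\|\tilde q\|_*)\le1/2$. Summing the series shows that the transform of $Y$ has the same representation, again with the bound (27).

*Step 5: the contradiction.* At the sensor, $\varrho(1)=-12c_1<0$. Invert $R_\tau(1,\cdot)$ along any line $\operatorname{Re}s=\sigma\ge0$, using $\operatorname{Re}\kappa\ge\max(\sqrt\sigma,\sqrt{|\operatorname{Im}s|/2})$. This gives
$$
|Y(1,t)|\le C\int|e_y(\tau)|\,Q(\tau)\inf_{\sigma\ge0}e^{\sigma(t-\tau)-6c_1\sqrt\sigma}\,d\tau .
$$
The infimum vanishes for $\tau\ge t$. The contribution of $\tau<-T/2$ tends to zero as $T\to\infty$, and $|e_y|\le E$ elsewhere. For $t\le t^*$, use $\sigma=0$ when $\tau\le0$ and $\sigma=\gamma$ when $\tau>0$. By (23) and (24),
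$$
|Y(1,t)|\le CEP^*e^{-c_1/h}\le Cn\delta\,e^{-c_1/(2h)}\le\delta .
$$
Thus, up to time $t^*$, an admissible noise makes the perturbed agent deliver exactly the nominal measurement. By causality, the regulator applies the same input, so $\tilde y$ is an actual closed-loop output up to $t^*$.

At the controlled boundary, $\varrho(0)=0$. For large $T$, (23) and (27) bound the Fourier transform of $Y(0,\cdot)$ by $CEAe^{Cn}\le Ae^{-n}$. Average $1-\tilde y$ against the triangular probability density on $[t^*-h^3,t^*]$, whose Fourier transform has $L^1$-norm $O(h^{-3})$. By (25) and (26), the average is at least
$$
3E-E-Ch^{-3}Ae^{-n}>E .
$$
This contradicts the assumed error bound. Hence $\mathcal E(\delta)\ge E$, which is the assertion. ∎
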